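# How much cost can hard constraints hide?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft arc consistency bounds a Valued Constraint Satisfaction Problem (VCSP) from below by rewriting it, on the same scopes, so that cost moves into a constant term. Hard constraints can prevent this. We ask whether they can do so even when all solutions cost nearly the same.

Fix a finite domain, a bound on arities, and a language of hard constraints containing equality and the constants. Let $n$ be the number of cost functions and $\Delta$ the difference in cost between the worst and the best solution. If the language has a weak near-unanimity polymorphism, we compute in polynomial time an equivalent problem on the same scopes whose finite costs, apart from the constant term, total at most $2^{O(\log^2 n)}\Delta$. The factor is polynomial if the language cannot simulate Horn clauses. Without a weak near-unanimity polymorphism, there are instances with $\Delta=1$ in which every solution costs $2^{\Omega(n)}$ and no reformulation on the same scopes gives a positive bound.

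It follows that $\Delta$ can be approximated within a quasi-polynomial factor in the weak near-unanimity case, and within no factor otherwise, unless P = NP. We do not decide whether the factor is polynomial for Horn clauses. We show that this would imply a polynomial bound on the Möbius function of finite lattices.

*Keywords:* valued constraint satisfaction, soft arc consistency, equivalence, hard constraints, polymorphism, marginal polytope

## 1. Introduction

A VCSP asks for an assignment minimizing a sum of local cost functions, in which infinite costs express hard constraints [19]. Exact solvers repeatedly replace the problem by an equivalent one with a larger constant term $c_\varnothing$. All other costs are non-negative, so this term is a lower bound.

Cooper, de Givry, Sanchez, Schiex, Zytnicki and Werner [9] call a VCSP *in-scope $c_\varnothing$-irreducible* if no equivalent problem on the same scopes has a larger constant term. Building on [8], they show that Optimal Soft Arc Consistency (OSAC) achieves this for binary problems with finite costs and all scopes present. They also observe that it fails to do so once infinite costs occur.

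This leaves open how good the best in-scope bound is under hard constraints. Suppose that all solutions cost nearly the same, so that there is almost nothing to optimize. Can nearly all of the cost be moved into $c_\varnothing$? To make this precise, we compare the *spread* $\Delta$ of the solution costs with the *weight* that a reformulation must leave outside $c_\varnothing$. The domain is fixed, arities are bounded, there is no finite upper bound on costs, and the hard constraints come from a language $\Gamma$ containing equality and the constants. For instances with $n$ cost functions, we obtain the following.

| Language $\Gamma$ | Worst-case ratio of least weight to spread |
|---|---|
| cannot simulate Horn clauses | at most polynomial in $n$ (Theorem 6.2) |
| has a weak near-unanimity (WNU) polymorphism | at most $2^{O(\log^2 n)}$ (Theorem 5.2) |
| has no WNU polymorphism | at least $2^{\Omega(n)}$ (Theorem 7.2) |

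The first row is contained in the second. It includes 2-SAT, linear equations, and all languages with a Mal'tsev or near-unanimity polymorphism. Assuming P ≠ NP, the second row consists of exactly the languages whose satisfiability problem is tractable [5, 23]. In both rows the reformulation is computed in polynomial time.

The closest earlier work concerns the exact case $\Delta=0$. Deciding whether a sum of local functions is constant on the solutions of a CSP is the bounded-degree ideal membership problem. It was studied by Mastrolilli [16] and by Bulatov and Rafiey [7], and was recently shown to be tractable for all languages in the second row [2]. We claim no novelty for that case. For $\Delta>0$, Cramer's rule gives a ratio $2^{O(n\log n)}$ for every language, and ill-conditioned 0/1 matrices show that such estimates cannot be improved in general [1]. Exponential estimates suffice to bound bit lengths, which is how they are used for sum-of-squares proofs [7, 18]. We know of no earlier subexponential bound covering all tractable languages.

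Our proofs borrow several ideas. The halving argument of Section 5 adapts the partial identification method of Wigderson and Yehudayoff [22], which essentially handles the Horn case. The cubes of Section 3 are those of higher commutator theory [4]. The last step of Theorem 3.1 is in the spirit of the proof by Larose and Zádori that Taylor operations kill the homotopy of finite posets [14, 17]. Section 6 uses tame congruence theory [11], and Section 7 uses masking as in private circuits [12].

Section 2 gives the definitions. Section 3 proves the algebraic result on which the upper bounds rest. Section 4 describes the reformulation, and Sections 5 and 6 bound its weight. Section 7 gives the lower bounds, and Section 8 discusses what remains open.

## 2. Valued constraint satisfaction with hard constraints

Fix a finite domain $D$ and an arity bound $r$. A VCSP $P$ has a set $X$ of variables, a rational constant $c_\varnothing\ge0$, and $n\ge2$ cost functions $c_S:D^S\to\mathbb Q^+\cup\{\infty\}$, given as tables. The scopes $S$ are distinct and non-empty, have size at most $r$, and cover $X$. The valuation of an assignment $x$ is
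$$\mathrm{Val}_P(x)=c_\varnothing+\sum_S c_S(x[S]).$$
A *solution* is an assignment of finite valuation. We always assume that one exists, and we write $\mathrm{opt}(P)$ for the least valuation.

**Definition 2.1.** *The* spread *$\Delta(P)$ is the largest difference between the valuations of two solutions. The* weight *$W(P)$ is the sum, over all non-empty scopes $S$, of the largest finite value of $c_S$. A* reformulation *of $P$ is a VCSP with the same scopes and the same valuation on every assignment.*

Every reformulation $Q$ of $P$ satisfies
$$c^Q_\varnothing\ \le\ \mathrm{opt}(P)\ \le\ \mathrm{opt}(P)+\Delta(P)\ \le\ c^Q_\varnothing+W(Q).\tag{1}$$
Thus $W(Q)$ bounds both the spread and the error of the lower bound.

As an example, take three Boolean variables with hard constraints $x_1\ne x_2$ and $x_2\ne x_3$, and a cost of 1 when $x_1=x_3$. Both solutions cost 1, so $\Delta=0$. The OSAC bound is 0, since the linear relaxation can put mass $\frac12$ on each of the two unequal pairs in every scope. A reformulation with $c_\varnothing=1$ and weight 0 exists, but soft arc consistency operations do not reach it.

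**Definition 2.2.** *A* language *$\Gamma$ is a finite set of relations on $D$, of arity at most $r$, containing equality and all unary singletons. A VCSP is* over *$\Gamma$ if, for each scope, its tuples of finite cost are defined by a possibly empty conjunction of constraints from $\Gamma$.*

The finite costs are unrestricted. A *polymorphism* of $\Gamma$ is an operation on $D$ preserving all its relations. Since $\Gamma$ contains the singletons, polymorphisms are idempotent. An idempotent operation $w$ of arity $k\ge2$ is a *WNU* if
$$w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y).$$

**Definition 2.3.** *$\Gamma$* simulates *a set of Boolean relations if there is a surjection $h$ from a subset of $D$ onto $\{0,1\}$ such that the preimage of each relation is definable by an existentially quantified conjunction of constraints from $\Gamma$. It* simulates Horn clauses *if it simulates the two relations $z=x\wedge y$ and $x=1$.*

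We use the following known results. See [3] for background.

**Theorem 2.4.**

1. *If $\Gamma$ has no WNU polymorphism, it simulates the set of all Boolean relations* [6, 15].
2. *For a fixed WNU $w$, CSP instances whose relations have bounded arity and are preserved by $w$ are solvable in polynomial time* [5, 23].
3. *If $\Gamma$ cannot simulate Horn clauses, it has finitely many polymorphisms, including a WNU, which generate a variety omitting the tame congruence types 1 and 5* ([21] *and* [11, Theorem 9.8]*; see also* [13]).

## 3. Cubes

By an *algebra* we mean a finite set $A$ with finitely many idempotent operations, one of which is a WNU $w$ of arity $k$. A *polynomial* is a function built from these operations, variables and constants. A *congruence* is an equivalence relation preserved by the operations. Let $V=\mathbb Q^A$. For a congruence $\gamma$, let $V_\gamma\subseteq V$ be the space of functions that are constant on its classes.

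Let $\Pi$ be a list of pairs $(a_1^0,a_1^1),\dots,(a_m^0,a_m^1)$. A *$\Pi$-cube* is a map $z:\{0,1\}^m\to A$ of the form $z(v)=f(a_1^{v_1},\dots,a_m^{v_m})$, where $f$ is a polynomial. For $g\in V$ put
$$\partial_z g=\sum_{v\in\{0,1\}^m}(-1)^{v_1+\dots+v_m}\,g(z(v)).$$

We use two elementary facts.

- *Cancellation.* If some pair of $\Pi$ lies in $\gamma$ and $g\in V_\gamma$, then $\partial_z g=0$.
- *Telescoping.* With $f$ and the other pairs fixed, the sum for a pair $(a,c)$ is the sum for $(a,b)$ plus the sum for $(b,c)$.

The following theorem is a converse to cancellation.

**Theorem 3.1.** *Let $\gamma_1,\dots,\gamma_m$ be congruences of an algebra, with $m\ge1$. Suppose that $\partial_z g=0$ for every cube $z$ whose $j$th pair lies in $\gamma_j$ for each $j$. Then $g\in V_{\gamma_1}+\dots+V_{\gamma_m}$.*

**Proof:** We use induction on $m$, for all algebras at once. For $m=1$, take $f$ to be the identity. Let $m\ge2$.

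By idempotence, each class of $\gamma_1\vee\dots\vee\gamma_m$ is a subalgebra. The hypothesis restricts to each class, and decompositions on the classes combine into one on $A$. We may therefore assume that this join has a single class.

For $T\subseteq[m]$, write $V_T=\sum_{j\in T}V_{\gamma_j}$. A cube *of type $T$* has one pair from $\gamma_j$ for each $j\in T$. By induction and cancellation, if $T$ is non-empty and proper, then $V_T$ is exactly the common kernel of the cubes of type $T$.

*Step 1: a direct sum.* For $I\subseteq[m]$ let $V^I=\bigcap_{j\in I}V_{\gamma_j}$, with $V^\varnothing=V$. Choose a complement $N_I$ of $\sum_{j\notin I}V^{I\cup\{j\}}$ in $V^I$. Downward induction gives $V^I=\sum_{J\supseteq I}N_J$. We claim that the sum of all the $N_I$ is direct.

Suppose that $\sum_I u_I=0$ with $u_I\in N_I$, and let $I$ be inclusion-minimal with $u_I\ne0$. Every other non-zero term lies in $V_{\gamma_j}$ for some $j\notin I$. Hence $I\ne[m]$ and $u_I\in V_{[m]\setminus I}$. If $I=\varnothing$, this contradicts the choice of $N_\varnothing$.

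Otherwise let $\theta$ be the join of the $\gamma_j$ with $j\in I$, so that $V^I=V_\theta$. By cancellation and telescoping, $u_I$ vanishes on all cubes having one pair from $\gamma_j\vee\theta$ for each $j\notin I$. The induction hypothesis, applied in $A/\theta$, gives $u_I\in\sum_{j\notin I}V^{I\cup\{j\}}$. This again contradicts the choice of $N_I$.

Thus $V=\bigoplus_I N_I$ and $V_T=\bigoplus_{I\cap T\ne\varnothing}N_I$. The space $N_{[m]}$ consists of the constants.

*Step 2: additivity.* Write $\equiv$ for equality modulo $V_{[m]}$, and fix $a\in A$. We claim that, for every binary polynomial $f$,
$$g(f(x,x))\ \equiv\ g(f(x,a))+g(f(a,x))\tag{2}$$
as functions of $x$.

Expand $H(x,y)=g(f(x,y))$ in $V\otimes V=\bigoplus_{I,J}N_I\otimes N_J$. Let $I$ and $J$ be disjoint and both different from $[m]$. There is a non-empty proper set $T$ with $J\subseteq T$ and $I\cap T=\varnothing$: take $T=J$ if $J\neq\varnothing$, and otherwise take a singleton outside $I$.

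Apply to $H$ a cube of type $T$ in $x$ and a cube of type $[m]\setminus T$ in $y$. The result is the sum of $g$ over a cube of type $[m]$, which is zero. Therefore
$$H\in V_T\otimes V+V\otimes V_{[m]\setminus T},$$
and so $H$ has no component in $N_I\otimes N_J$.

The remaining components have $I\cap J\ne\varnothing$, or have one index equal to $[m]$. Hence
$$H(x,y)=H'(x)+H''(y)+\sum_jH_j(x,y),\qquad H_j\in V_{\gamma_j}\otimes V_{\gamma_j}.$$
It follows that $H(x,x)\equiv H'+H''$, $H(x,a)\equiv H'$ and $H(a,x)\equiv H''$. This proves (2).

*Step 3: finiteness.* Let $u(x)=w(x,a,\dots,a)$. Use (2) to separate the arguments of $w$ one at a time. Idempotence and the WNU identities give
$$g(x)=g(w(x,\dots,x))\equiv k\,g(u(x)).$$
Each function $g\circ u^s$ also satisfies the hypothesis of the theorem, so $g\equiv k^s\,g\circ u^s$ for all $s$. Since $A$ is finite, $u^s=u^t$ for some $s<t$. Then $k^{-s}g\equiv k^{-t}g$, and hence $g\equiv0$. ∎

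**Corollary 3.2.** *Let $\Pi$ be a non-empty list of pairs, each with two distinct entries. If $\partial_z g=0$ for all $\Pi$-cubes $z$, then $g$ lies in the sum of the spaces $V_\gamma$ over the congruences $\gamma$ other than equality.*

**Proof:** Let $\gamma_j$ be the congruence generated by the $j$th pair. It is the equivalence relation generated by the images of this pair under unary polynomials. By telescoping, $g$ satisfies the hypothesis of Theorem 3.1. ∎

## 4. The reformulation

In Sections 4 to 6, $\Gamma$ has a WNU polymorphism. We fix finitely many polymorphisms including a WNU, chosen as in Theorem 2.4(3) when that applies. The set $R$ of solutions of a VCSP $P$ over $\Gamma$ is an algebra under these operations, applied coordinatewise.

Put $q=|D|^r$, and let $R_S$ be the projection of $R$ onto a scope $S$. Let $\mathcal A$ be the set of congruences of $R$ that have at least two classes and contain the kernel of one of these projections. Each member has at most $q$ classes, and $N=|\mathcal A|\le nq^q$. We assume $N\ge1$, since otherwise there is only one solution and all our claims are trivial. For each $\alpha\in\mathcal A$, choose a scope $S(\alpha)$ whose kernel it contains.

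Identify $V_\alpha$ with $\mathbb Q^{R/\alpha}$, equipped with the standard inner product. Let $E_\alpha$ be the orthogonal complement in $V_\alpha$ of $\sum_{\beta\supsetneq\alpha}V_\beta$, where $\beta$ ranges over congruences. We write $\|g\|$ for the largest absolute value of a function $g$.

These objects can be computed in polynomial time. For every two scopes, possibly equal, and every assignment to their union that extends to a solution, find one such solution. This uses Theorem 2.4(2), fixing the variables one at a time. Call the resulting set $Y$. It determines each $R_S$, and hence the congruences containing the kernel of $S$. It also meets every class of $\alpha\cap\beta$ for all $\alpha,\beta\in\mathcal A$, so equal congruences arising from different scopes can be recognized.

**Algorithm 1: Reformulation.**

1. Write $\mathrm{Val}_P=g_0+\sum_{\alpha\in\mathcal A}g_\alpha$ on $R$, with $g_0$ constant and $g_\alpha\in V_\alpha$, by giving each $c_S$ to the kernel of its scope.
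2. Treat the $\alpha\in\mathcal A$ in order of decreasing number of classes. Replace $g_\alpha$ by its projection onto $E_\alpha$, and distribute the remainder among $g_0$ and the $g_\beta$ with $\beta\supsetneq\alpha$.
3. For each scope $S$, regard $h_S=\sum_{S(\alpha)=S}g_\alpha$ as a function on $R_S$. Put $b=g_0+\sum_S\min h_S$.
4. If $b\ge0$, set $c_\varnothing$ to $b$ and set $c_S$ to $h_S-\min h_S$ on $R_S$. Otherwise leave these costs unchanged.
5. Set to 0 all finite costs of tuples outside the sets $R_S$. Call the result $Q$.

From now on, $g_\alpha\in E_\alpha$ denotes the function obtained at the end of step 2.

**Lemma 4.1.** *Algorithm 1 runs in polynomial time. It returns a reformulation $Q$ with the same hard constraints as $P$, and $W(Q)\le 2n\sum_\alpha\|g_\alpha\|$.*

**Proof:** Step 2 consists of at most $q$ rounds of additions and of linear maps taken from a fixed finite set, so all numbers have polynomial length. The infinite entries and the valuations of solutions are unchanged, so $Q$ is a reformulation.

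Put $\omega=2\sum_\alpha\|g_\alpha\|$. If $b\ge0$, then $W(Q)\le\omega$. If $b<0$, then every solution has valuation at most $b+\omega<\omega$. Each cost of a tuple in $R_S$ is then below $\omega$, so $W(Q)\le n\omega$. ∎

It remains to bound the functions $g_\alpha$. We do so by using cubes to cancel some of them while retaining others.

**Definition 4.2.** *A list of pairs of solutions* spares *$\beta$ if none of its pairs lies in $\beta$. A* scheme *of length $m$ and depth $s$ gives each $\alpha\in\mathcal A$ a rank in $\{1,\dots,s\}$ and a non-empty list $\Pi_\alpha$ of at most $m$ pairs. The list must spare $\alpha$, and every other member of $\mathcal A$ that it spares must have higher rank than $\alpha$.*

A set of $\Pi_\alpha$-cubes is *spanning* if its functionals $\partial_z$, restricted to $V_\alpha$, span the same space as those of all $\Pi_\alpha$-cubes.

**Proposition 4.3.** *Take a scheme of length $m$ and depth $s$, and a spanning set of cubes for each $\alpha$. Let $\delta$ be the largest difference in valuation between solutions occurring in these cubes. Then*
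$$\sum_{\alpha\in\mathcal A}\|g_\alpha\|\ \le\ \bigl(1+N(q2^m)^{q+1}\bigr)^s\,\delta .$$

**Proof:** Fix $\alpha$. On $V_\alpha$, each $\partial_z$ is an integer vector with at most $q$ entries and $\ell_1$-norm at most $2^m$. Choose a basis of their span from the spanning set, and let $M$ be the matrix with these rows.

Corollary 3.2, applied in $R/\alpha$, shows that the kernel of $M$ is contained in $\sum_{\beta\supsetneq\alpha}V_\beta$. Hence $E_\alpha$ lies in the row space of $M$.

The product of the singular values of $M$ is $\sqrt{\det MM^{\mathsf T}}\ge1$, and each of them is at most $\sqrt q\,2^m$. The smallest is therefore at least $(\sqrt q\,2^m)^{1-q}$. Consequently
$$\|g_\alpha\|\le(q2^m)^q\max_z|\partial_z g_\alpha|,$$
where $z$ ranges over the spanning set.

For such a cube, $|\partial_z\mathrm{Val}_P|\le2^m\delta$, because the sum has equally many terms of each sign. By cancellation, $\partial_z$ kills $g_0$ and every $g_\beta$ with $\beta$ not spared by $\Pi_\alpha$. Thus
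$$\|g_\alpha\|\le(q2^m)^{q+1}\Bigl(\delta+\sum_{\operatorname{rank}\beta>\operatorname{rank}\alpha}\|g_\beta\|\Bigr).$$
Each time the rank decreases by one, the expression in parentheses grows by a factor of at most $1+N(q2^m)^{q+1}$. ∎

## 5. Languages with a weak near-unanimity polymorphism

**Lemma 5.1.** *Let $L=\lfloor q^2\ln N\rfloor+1$. A scheme of length $2L$ and depth $qL$ can be found in polynomial time.*

**Proof:** Put $\rho=1-1/q^2$, so that $N\rho^L<1$. Let $\mathcal A_d$ be the set of members of $\mathcal A$ with exactly $d$ classes.

For each $\alpha\in\mathcal A_d$ we maintain a list $\Pi_\alpha$, whose length we call $\lambda(\alpha)$. The invariant is that $\Pi_\alpha$ spares $\alpha$ and spares at most $N\rho^{\lambda(\alpha)}$ members of $\mathcal A_d$. In particular, $\lambda(\alpha)<L$. Initially all lists are empty.

Suppose that $\Pi_\alpha$ spares some $\beta\in\mathcal A_d$ with $\beta\ne\alpha$ and $\lambda(\beta)\le\lambda(\alpha)$. The relation $\alpha\cap\beta$ has more than $d$ classes, so we can choose $d+1$ elements of $Y$ in different classes. They form at most $q^2$ unordered pairs, and every member of $\mathcal A_d$ contains one of them. Hence some pair $p$ lies in at least a fraction $1/q^2$ of the members of $\mathcal A_d$ spared by $\Pi_\alpha$.

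The pair $p$ is outside at least one of $\alpha$ and $\beta$. Give that congruence the list $\Pi_\alpha$ extended by $p$. The invariant is preserved, and its value of $\lambda$ strictly increases. After at most $NL$ such steps, every other member of $\mathcal A_d$ spared by $\Pi_\alpha$ has a larger value of $\lambda$.

Now fix the values $\lambda(\alpha)$, and rank the congruences lexicographically by number of classes and then by $\lambda$. For $\alpha\in\mathcal A_d$, choose representatives in $Y$ of its $d$ classes. No pair of distinct representatives lies in $\alpha$, whereas every congruence with fewer classes contains such a pair. Append $L$ of these pairs to $\Pi_\alpha$, each time choosing one that lies in as many as possible of the spared congruences with fewer classes. Each choice multiplies their number by at most $\rho$, so none remains. ∎

**Theorem 5.2.** *Let $\Gamma$ have a WNU polymorphism. There are a constant $\kappa$ and a polynomial-time algorithm which, given a VCSP $P$ over $\Gamma$ with $n$ cost functions, returns a reformulation $Q$ and two solutions $x^-,x^+$ such that*
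$$W(Q)\ \le\ 2^{\kappa\log^2 n}\bigl(\mathrm{Val}_P(x^+)-\mathrm{Val}_P(x^-)\bigr)\ \le\ 2^{\kappa\log^2 n}\,\Delta(P).$$

**Proof:** Take $Q$ from Algorithm 1 and the scheme from Lemma 5.1. Its length and depth are $O(\log n)$, so its cubes have polynomially many vertices.

Suppose that spanning sets of polynomial size can be computed. Let $x^-$ and $x^+$ be the cheapest and the most expensive solutions occurring in them. The inequality then follows from Lemma 4.1 and Proposition 4.3.

To compute a spanning set, fix $\alpha$ and let $\Pi_\alpha$ have $m$ pairs. For a cube $z$, let $\phi(z)$ be the 0/1 vector indexed by $\{0,1\}^m\times R/\alpha$ that records the class of each $z(v)$. The restriction of $\partial_z$ to $V_\alpha$ is a linear function of $\phi(z)$.

Start with the constant cubes with values in $Y$ and the $m$ cubes $v\mapsto a_j^{v_j}$. Modulo $\alpha$, these generate all $\Pi_\alpha$-cubes under the operations, applied pointwise. Repeatedly apply an operation to cubes already found, and keep the result if its vector enlarges the current span. This happens at most $q2^m$ times, and each round takes polynomial time.

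For an operation $o$ of arity $t$,
$$\phi(o(z_1,\dots,z_t))_{v,a}=\sum_{o(a_1,\dots,a_t)=a}\ \prod_{i=1}^t\phi(z_i)_{v,a_i},$$
which is multilinear in the vectors $\phi(z_i)$. The final span is therefore closed under these multilinear maps, and so contains the vector of every $\Pi_\alpha$-cube. The cubes found form a spanning set. ∎

The *marginal polytope* of $P$ is the convex hull of the vectors $([x[S]=t])_{S,\,t\in R_S}$, taken over all solutions $x$.

**Corollary 5.3.** *Let $\Gamma$ have a WNU polymorphism, and put $K=2^{\kappa\log^2 n}$. For every VCSP $P$ over $\Gamma$:*

1. *A reformulation with $c_\varnothing\ge\mathrm{opt}(P)-K\Delta(P)$ can be found in polynomial time.*
2. *The spread can be approximated within a factor $K$ in polynomial time.*
3. *A solution that is cheaper than the worst one by at least $\Delta(P)/K$ can be found in polynomial time.*
4. *The marginal polytope has width at least $1/(qK)$ in every unit direction parallel to its affine hull.*

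**Proof:** The first three statements follow from (1) and Theorem 5.2, taking $x^-$ for the third.

For the fourth, let $c$ be a rational vector parallel to the affine hull. After adding a constant on each scope, $c$ is the cost vector of a VCSP with the hard constraints of $P$. Let $\Delta$ be its spread, and let $c'$ be the cost vector of its reformulation $Q$, restricted to the sets $R_S$. The linear function $c'-c$ is constant on the polytope, so $c$ is an orthogonal projection of $c'$. Hence
$$\|c\|_2\le\|c'\|_1\le qW(Q)\le qK\Delta.$$
Real directions follow by continuity. ∎

The third statement is a differential approximation guarantee in the sense of [10]. It holds for arbitrary finite costs, whether or not the optimization problem is tractable.

## 6. Languages that cannot simulate Horn clauses

The quasi-polynomial factor comes from the logarithmic depth of the scheme. We now show that constant depth is enough when Horn clauses cannot be simulated.

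We need the following facts from [11, Theorem 2.8, Lemmas 4.17 and 4.20]. Let $\theta'\subsetneq\theta$ be congruences of a finite algebra with no congruence strictly between them, and suppose that this pair has type 2, 3 or 4. Let $B$ be the body of one of its minimal sets.

- **(T1)** Every pair in $\theta\setminus\theta'$ is mapped by some unary polynomial to a pair in $B^2\setminus\theta'$.
- **(T2)** For types 3 and 4, $|B|=2$. For type 2, given $a,b\in B$, some unary polynomial permutes $B$ and sends $a$ to $b$.

By (T2), the restriction to $B$ of any congruence has classes of equal size.

**Lemma 6.1.** *Suppose that $\Gamma$ cannot simulate Horn clauses. Let $\alpha\in\mathcal A$, and let $\mathcal B\subseteq\mathcal A$ be a non-empty family with no member contained in $\alpha$. Then some pair of solutions outside $\alpha$ lies in at least a fraction $\eta=1/(2q^{q+1})$ of the members of $\mathcal B$.*

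**Proof:** At most $q^q$ congruences contain $\alpha$. So there is a subfamily $\mathcal B'$ of at least $|\mathcal B|/q^q$ members whose joins with $\alpha$ all equal the same congruence $\theta\supsetneq\alpha$.

Choose $\theta'$ maximal with $\alpha\subseteq\theta'\subsetneq\theta$. By Theorem 2.4(3), the pair $\theta',\theta$ has type 2, 3 or 4. Let $B$ be as above.

Each $\beta\in\mathcal B'$ is contained in $\theta$ but not in $\theta'$. By (T1), $\beta$ contains a pair of $B^2\setminus\theta'$. On $B$, the relation $\beta\cap\theta'$ is therefore a proper refinement of $\beta$. Both have classes of equal size, so the classes of $\beta\cap\theta'$ are at most half as large.

A uniformly random pair from $B^2$ lies in $\beta$ with probability at least $1/q$. It thus lies in $\beta\setminus\theta'$ with probability at least $1/(2q)$. Averaging over $\mathcal B'$ gives the required pair. ∎

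**Theorem 6.2.** *If $\Gamma$ cannot simulate Horn clauses, there is a constant $\kappa'$ such that Algorithm 1 returns a reformulation with $W(Q)\le n^{\kappa'}\Delta(P)$. Statements 1, 2 and 4 of Corollary 5.3 then hold with $K=n^{\kappa'}$.*

**Proof:** For each $\alpha$, apply Lemma 6.1 repeatedly to the spared members of $\mathcal A$ that are not contained in $\alpha$. After at most $\lfloor\eta^{-1}\ln N\rfloor+1$ pairs, none is left. If the list is empty, add any pair outside $\alpha$.

Every other congruence still spared is strictly contained in $\alpha$, and so has more classes. Ranking by number of classes gives a scheme of length $O(\log n)$ and depth $q$. Apply Proposition 4.3 to the set of all cubes, for which $\delta\le\Delta(P)$, and then apply Lemma 4.1. The scheme need not be computed, since Algorithm 1 does not use it. ∎

## 7. Lower bounds

A reformulation may place costs on any scope, including the auxiliary scopes created by a simulation. The next lemma shows that these scopes do not help.

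**Lemma 7.1.** *Suppose that $\Gamma$ simulates a fixed finite set of Boolean relations. Let $P_0$ be a satisfiable system of constraints using these relations, in which every variable occurs, together with finite non-negative unary costs. One can construct a VCSP $P$ over $\Gamma$, with a number of cost functions linear in the number of constraints, such that:*

1. *The solutions of $P$ and of $P_0$ have the same set of valuations.*
2. *For every reformulation $Q$ of $P$, there are non-negative functions $\varphi_C$, one for each constraint $C$ of $P_0$ and depending only on its variables, such that $\sum_C\max\varphi_C\le W(Q)$ and, on all solutions of $P_0$,*
$$\mathrm{Val}_{P_0}=c^Q_\varnothing+\sum_C\varphi_C .$$

**Proof:** Replace each constraint by the definition of its preimage under $h$, using fresh auxiliary variables. Compose the unary costs with $h$, giving cost 0 to values outside its domain, and merge cost functions with the same scope. This proves the first statement.

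Fix one preimage of 0 and one of 1. For each satisfying tuple of each constraint, also fix suitable values of its auxiliary variables. These choices extend every solution of $P_0$ to a solution of $P$ with the same valuation.

Each scope of $P$ lies within the gadget of some constraint $C$, and we assign it to one such constraint. On the extended solutions, its tuple depends only on the variables of $C$. Let $\varphi_C$ be the sum of the corresponding costs in $Q$, and let it be 0 on tuples that occur in no solution. ∎

**Theorem 7.2.** *Suppose that $\Gamma$ has no WNU polymorphism. For every $\ell\ge1$ there is a VCSP over $\Gamma$ with $O(\ell)$ cost functions whose solutions have valuations $2^\ell-1$ and $2^\ell$, and all of whose reformulations have $c_\varnothing=0$ and weight at least $2^\ell$.*

**Proof:** We encode the statement that one binary number exceeds another by 0 or 1, while hiding the carries from every individual constraint.

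For $0\le i<\ell$, take bits $x_i,y_i,\sigma_i,\tau_i$ and variables $s_i,s_i',t_i$ in $\mathbb Z_4$. For $0\le i\le\ell$, take variables $u_i,v_i$ in $\mathbb Z_4$. Each variable in $\mathbb Z_4$ is coded by two bits. Impose $u_\ell+v_\ell=0$ and, for $0\le i<\ell$, the following five constraints modulo 4:
$$s_i+s_i'=\sigma_i,\qquad u_i=\tau_i+(-1)^{\tau_i}s_i,\qquad v_i=(-1)^{\tau_i}s_i',$$
$$u_i-2u_{i+1}-y_i=t_i,\qquad v_i-2v_{i+1}+x_i=-t_i .$$
Charge $2^i$ for $x_i=0$ and $2^i$ for $y_i=1$. Writing $\bar x=\sum_i2^ix_i$ and $\bar y=\sum_i2^iy_i$, the valuation is $2^\ell-1+\bar y-\bar x$.

Let $\chi_i$ be the exclusive or of $\sigma_i$ and $\tau_i$, and let $\chi_\ell=0$. The first three constraints give $u_i+v_i=\chi_i$ modulo 4. The last two then show that $\chi_i-2\chi_{i+1}-y_i+x_i$ is divisible by 4. This integer lies between $-3$ and $2$, so it is zero. Summing with weights $2^i$ gives $\bar y-\bar x=\chi_0\in\{0,1\}$.

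Conversely, suppose that $\bar y-\bar x\in\{0,1\}$. Let the $\chi_i$ be the carries in the addition of $\chi_0=\bar y-\bar x$ to $\bar x$. Choose the $\tau_i$, the $s_i$ and $u_\ell$ independently and uniformly. These choices determine a random solution.

In this random solution, the tuple of $u_\ell+v_\ell=0$ and the tuples of the first three constraints have distributions that do not depend on $x$ or $y$. Indeed, each $\sigma_i$ is uniform, and each of $s_i$ and $s_i'$ is uniform given $\sigma_i$ and $\tau_i$. Moreover, the $u_i$ are independent and uniform, and so are the $v_i$. Hence the distribution of the fourth tuple depends only on $y_i$, and that of the fifth only on $x_i$.

Apply Theorem 2.4(1) and Lemma 7.1, and let $Q$ be a reformulation of the resulting VCSP. Taking expectations in the second statement of the lemma gives
$$2^\ell-1+\bar y-\bar x=c^Q_\varnothing+b+\sum_i\bigl(\Phi_i(x_i)+\Psi_i(y_i)\bigr)\tag{3}$$
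whenever $\bar y-\bar x\in\{0,1\}$, where the constant $b$ and the functions $\Phi_i,\Psi_i$ are non-negative.

Put $\xi_i=\Phi_i(0)-\Phi_i(1)$. Comparing $\bar x=\bar y=2^i$ with $\bar x=\bar y=0$ shows that $\Psi_i(1)-\Psi_i(0)=\xi_i$. Taking $\bar x=2^j-1$ and $\bar y=2^j$ then gives $\xi_j-\sum_{i<j}\xi_i=1$. Thus $\xi_j=2^j$, and so $\Phi_j(0)\ge2^j$.

At $\bar x=\bar y=0$, equation (3) now reads $2^\ell-1\ge c^Q_\varnothing+2^\ell-1$. Hence $c^Q_\varnothing=0$, and (1) gives $W(Q)\ge2^\ell$. ∎

**Proposition 7.3.** *If $\Gamma$ has no WNU polymorphism, it is NP-hard to distinguish spread 0 from spread 1 for VCSPs over $\Gamma$.*

**Proof:** Given a 3-CNF formula, add the same new literal $z$ to every clause and charge 1 for $z=0$. Solutions with $z=1$ always exist. The spread is 1 if the formula is satisfiable, and 0 otherwise. Apply Theorem 2.4(1) and Lemma 7.1. ∎

Finally, we consider the languages covered by Theorem 5.2 but not by Theorem 6.2. Let $\mu$ denote the Möbius function of a finite lattice $\Lambda$ with least element $\hat0$ and greatest element $\hat1\ne\hat0$.

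**Proposition 7.4.** *Suppose that $\Gamma$ simulates Horn clauses. For every such lattice $\Lambda$, there is a VCSP over $\Gamma$ with $O(|\Lambda|^2)$ cost functions and spread 1, all of whose reformulations have weight at least $|\mu(\hat0,\hat1)|/4$.*

**Proof:** Take a bit $x_a$ for each $a\in\Lambda$. Impose $x_{\hat0}=1$ and, for all $a\ne b$, $x_{a\vee b}=x_a\wedge x_b$. The solutions are the assignments $x_a=[a\le z]$ for $z\in\Lambda$. The functions $x_a$ are linearly independent on the solutions, since the matrix $[a\le z]$ is unitriangular in a suitable order.

Choose non-negative unary costs whose sum is a constant plus
$$\sum_a\mu(\hat0,a)\,x_a=[z=\hat0].$$
The spread is 1. Apply Lemma 7.1.

On the solutions, each non-constant $\varphi_C$ is a function of two bits $x_a,x_b$. It can thus be written as $p_0+p_1x_a+p_2x_b+p_3x_{a\vee b}$, with $|p_1|+|p_2|+|p_3|\le4\max\varphi_C$. Comparing the coefficients of $x_{\hat1}$ gives $|\mu(\hat0,\hat1)|\le4W(Q)$. ∎

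## 8. Discussion

Our classification has one gap. For a language that has a WNU polymorphism and simulates Horn clauses, we have not determined whether the ratio is polynomial. By Proposition 7.4, a polynomial bound for even one such language would bound $|\mu(\hat0,\hat1)|$ by a polynomial in the size of the lattice. The question of how large this number can be goes back to Stanley [20]; see also [24]. We know of no polynomial bound.

The results are theoretical. Algorithm 1 calls a general CSP algorithm, and the exponents grow quickly with $|D|$ and $r$. As the example in Section 2 shows, its reformulation need not be reachable by soft arc consistency operations. We have also not treated addition with a finite ceiling, where the upper bound acts as a further, global hard constraint.

## 9. Conclusion

We have compared the cost that a reformulation must leave outside $c_\varnothing$ with the spread of the solution costs, for fixed domains, bounded arities and languages containing equality and the constants. The ratio is at most quasi-polynomial when the hard constraints have a WNU polymorphism, and at most polynomial when they cannot simulate Horn clauses. Without a WNU polymorphism it can be exponential. Thus the algebraic condition that makes hard constraints tractable also limits how much cost they can hide from an in-scope lower bound.
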